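# Limits of Optimality Certificates for Neural Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural optimal transport (OT) solvers rely on a small training loss as evidence that the learned map is nearly optimal. We show that no efficient loss can supply this guarantee for general distributions in high dimension. For every constant $R$, it is coNP-hard to distinguish a network that computes a well-conditioned OT map from one whose transport cost is $R$ times the optimum. In both cases the potential has a Lipschitz gradient and the marginals are matched exactly. Unless the polynomial hierarchy collapses, neither auxiliary networks nor access to the weights removes this obstruction. For losses that only sample the data and evaluate a space-time potential, such as Hamilton–Jacobi (HJ) residuals, we prove an unconditional and tight result: up to polynomial factors, certifying a ratio $R\ge2$ in dimension $d$ takes $\exp(\Theta(d/R))$ evaluations. An explicit loss attains this rate. The best ratio that such losses can certify at polynomial cost is therefore of order $d/\log d$.

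## 1 Introduction

A neural OT solver has two tasks. It must push the source distribution onto the target, and it must do so at minimal cost. The second task is difficult to monitor because the minimal cost is unknown. Solvers therefore impose an optimality condition, either through the architecture (Amos et al., 2017; Makkuva et al., 2020) or through a penalty on an unconstrained network (Onken et al., 2021; Uscidda & Cuturi, 2023).

The neural characteristic flow (NCF) of Park et al. (2025) is a particularly economical method of the second kind. It trains one space-time potential on the residual of an implicit HJ solution formula. Its authors prove that zero loss implies optimality if the learned map is monotone everywhere. They also prove a stability estimate for Gaussian data and quadratic potentials. They leave open whether monotonicity can be enforced efficiently and whether stability extends to general networks and distributions. In high dimension, both questions are instances of a broader one: *can any efficiently computable quantity certify that a learned map is close to optimal?*

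**Contributions.** We answer this question negatively and quantify what remains possible.

- Certifying any constant approximation ratio is coNP-hard, even when the optimal instances are small networks with Jacobian between $\frac12I$ and $\frac32I$ (Theorem 4.1). This applies to every efficient loss, with any auxiliary networks, and to every efficient way of enforcing monotonicity (Corollary 4.2).
- For sampled losses, we determine the trade-off between the certified ratio and the number of evaluations, up to a constant in the exponent (Theorem 5.1). In particular, a general stability estimate for NCF must have a constant exponential in $d$ (Corollary 5.2).
- We give a loss that attains this trade-off without any convexity or smoothness assumption (Theorem 5.3).

Table 1 places these results next to the guarantees of Park et al. (2025).

| Result | Distributions | Potential | Conclusion |
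|---|---|---|---|
| Consistency (Park et al.) | General | Monotone map assumed | Zero loss implies optimality |
| Stability (Park et al.) | Gaussian | Quadratic | Small loss implies small error |
| **Theorem 4.1** | Efficiently samplable | Network with known weights | Every constant ratio is coNP-hard to certify |
| **Theorem 5.1** | Bounded support | Accessed by evaluation | Ratio $R$ costs $\exp(\Theta(d/R))$ |

*Table 1: Optimality guarantees and their limits.*

## 2 Preliminary

### 2.1 Optimal Transport with Quadratic Cost

For a map $T$ with $T_\sharp\mu=\nu$, write
$$\mathcal C(T)=\int\tfrac12\|T(x)-x\|^2\,d\mu(x),\qquad W_c(\mu,\nu)=\min_{\pi}\int\tfrac12\|y-x\|^2\,d\pi(x,y),$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$. A map $S$ is *monotone* if $\langle S(x)-S(x'),x-x'\rangle\ge0$ for all $x,x'$. Optimal maps are monotone on a set of full $\mu$-measure. Conversely, the gradient of a convex function is optimal between $\mu$ and its pushforward.

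### 2.2 Hamilton–Jacobi Formulation

A potential $u$ on $\mathbb R^d\times[0,1]$ defines forward and backward maps
$$T_\mu^\nu[u]=\mathrm{Id}+\nabla u(\cdot,0),\qquad T_\nu^\mu[u]=\mathrm{Id}-\nabla u(\cdot,1).$$
Suppose $u$ is a smooth solution of
$$\partial_tu+\tfrac12\|\nabla u\|^2=0.\tag{1}$$
Integrating along a segment gives
$$u(y,t)-u(x,s)\le\frac{\|y-x\|^2}{2(t-s)},\qquad s<t.\tag{2}$$
Equality holds along the characteristics, which are straight lines. Hence $T_\mu^\nu[u]$ is optimal for its own pushforward. If $\nabla g$ is $\frac12$-Lipschitz, a classical solution with initial value $g$ is given by
$$u\big(y+t\nabla g(y),t\big)=g(y)+\tfrac t2\|\nabla g(y)\|^2.\tag{3}$$

NCF minimizes a maximum mean discrepancy (MMD) between the marginals together with the residual of the implicit formula of Park & Osher (2025),
$$\mathcal L_{\rm HJ}(u)=\int_0^1\!\!\int\Big(u-\tfrac t2\|\nabla u\|^2-u(x-t\nabla u,0)\Big)^2d\varrho(x)\,dt,$$
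where $\varrho$ is a collocation distribution. This loss vanishes on smooth solutions of (1).

## 3 Related Works

A posteriori bounds for neural OT are usually expressed through duality gaps (Makkuva et al., 2020; Fan et al., 2023). Evaluating such a gap requires a global optimization, which is tractable when convexity is built in, as in Park et al. (2026). Hertrich & Loho (2024) prove exponential size lower bounds for input-convex networks, for exact representation and for uniform multiplicative approximation. Our results concern arbitrary parametrizations and constant error on average over the data.

Known obstructions to *finding* transport maps are statistical (Hütter & Rigollet, 2021; Balakrishnan, 2026) or cryptographic (Divol et al., 2022). Computing semi-discrete OT to high precision is #P-hard (Taşkesen et al., 2023). In our setting the map is already given, and only a coarse guarantee is requested. Deciding convexity (Ahmadi et al., 2013) and computing Lipschitz constants of networks (Dewasurendra & Jayawardhana, 2026) are also hard. A violation of such a pointwise property may carry negligible mass, however, and need not affect the transport cost.

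In property testing, lower bounds are known for convexity on grids and in Gaussian space (Belovs et al., 2020; Chen et al., 2024). Halevy & Kushilevitz (2007) prove an exponential lower bound for distribution-free testing of Boolean monotonicity by hiding violations in pairs. Our query lower bound also hides pairs, and our upper bound adapts the overlapping-balls argument of Goldreich & Goldwasser (2000).

The hardness proof borrows several ideas. Error-correcting codes were used to construct hard robust classification problems by Degwekar et al. (2019) and Garg et al. (2020). Our recursion is in the spirit of soft decoding of concatenated codes (Forney, 1966) and of gap amplification by composition (Arora et al., 1997). We are not aware of earlier hardness results for certifying a given transport map within a constant factor.

## 4 Hardness of Certification

A *network* is a feed-forward network with rational weights and activations $\max(t,0)$ and $\max(t,0)^2$. A *problem* consists of networks for a potential $g$ and for $\nabla g$, together with Boolean circuits that sample $\mu$ and $\nu$. We require that $T=\mathrm{Id}+\nabla g$ satisfy $T_\sharp\mu=\nu$.

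A problem is *well-conditioned* if $\nabla g$ is $\frac12$-Lipschitz. In that case $T$ is the OT map, it is bi-Lipschitz, and (3) is a classical HJ solution.

**Theorem 4.1 (Hardness of certification).** *There is an absolute constant $C$ with the following property. Given $R\ge2$ and a 3-CNF formula $\varphi$, one can construct a problem in deterministic time $|\varphi|^{O(\log R)}$. Its measures are supported in the ball of radius $R^C$, its gradient $\nabla g$ is $R^C$-Lipschitz, and $T$ moves every point of $\operatorname{supp}\mu$ by exactly $1$. Moreover:*

1. *If $\varphi$ is unsatisfiable, the problem is well-conditioned.*
2. *If $\varphi$ is satisfiable, then $\mathcal C(T)\ge R\,W_c(\mu,\nu)$, and every map $S$ that is monotone on $\operatorname{supp}\mu$ satisfies*
$$\int\min\{\|S-T\|,1\}\,d\mu\ge\frac12-\frac1R.\tag{4}$$

The proof is given in Appendix A.1. Choosing $\log R=(\log|\varphi|)^{1/\varepsilon}$ shows that the ratio $2^{(\log d)^{1-\varepsilon}}$ is hard under quasi-polynomial reductions.

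**Idea of the Construction.** We first build a function that decodes one bit from a redundant random encoding. Its two decoding regions overlap only at points that reveal an unusually good solution of a linear system. If no such solution exists, the function has a small gradient. If a nearly perfect solution exists, encodings of opposite bits can be paired at a distance smaller than that gradient would allow. This constant gain multiplies when each coordinate is encoded again.

Finally, the decoded bit tells a particle whether to move up or down in one extra coordinate. In the satisfiable case, every particle has a nearby partner moving in the opposite direction. Exchanging their destinations saves almost all of the cost.

**Consequences for Solvers.** Below, a *check* is a randomized polynomial-time algorithm that reads a problem and an auxiliary string $\omega$ of polynomial length. The string may contain the weights of critics, inverse maps or space-time potentials, and it may be arbitrarily hard to find. A check might estimate a loss and compare it with a threshold, or inspect sign constraints on weights.

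**Corollary 4.2.** *Assume that the polynomial hierarchy does not collapse.*

*(a) For every constant $R\ge2$, no check has both of the following properties.*

- *Every well-conditioned problem is accepted with probability at least $2/3$ for some $\omega$.*
- *Every problem with $\mathcal C(T)\ge R\,W_c(\mu,\nu)>0$ is accepted with probability at most $1/3$ for all $\omega$.*

*(b) Let $T_\omega$ be any family of maps that can be evaluated in polynomial time, and put $\Delta=\|T-\mathrm{Id}\|_{L^2(\mu)}$. No check has both of the following properties.*

- *Every well-conditioned problem has an $\omega$ that is accepted with probability at least $2/3$ and satisfies $\|T_\omega-T\|_{L^2(\mu)}\le\Delta/5$.*
- *Whenever $\omega$ is accepted with probability above $1/3$, the map $T_\omega$ is within $\Delta/5$ in $L^2(\mu)$ of a monotone map.*

The proof is in Appendix A.2. Part (b) addresses the question of Park et al. (2025) about enforcing monotonicity. Any efficient mechanism either admits maps far from monotone or cannot compactly approximate some well-conditioned OT maps that have small networks.

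**Remark 4.3 (On the acceptance requirement).** Accepting well-conditioned problems is a mild demand, and HJ residuals meet it on the problems constructed here. Set $p_0=0$ and $p_{j+1}=\nabla g(x-tp_j)$, and define $u_j=g(x-tp_j)+\frac t2\|p_j\|^2$. The iteration contracts by $\frac12$, each $p_j$ is $1$-Lipschitz in $x$, and almost everywhere
$$\nabla u_j=p_{j+1}+t\,(D_xp_j)^\top(p_j-p_{j+1}).$$
Thus $u_j(\cdot,0)=g$, and $u_j$ and $\nabla u_j$ converge to the solution (3) and its gradient at rate $2^{-j}$. A network of polynomial size therefore makes the residual smaller than any prescribed inverse polynomial.

## 5 Certification by Sampled Losses

Most training losses access the network only by evaluating it. For these we obtain matching bounds without complexity assumptions.

An *instance* is a triple $(u,\mu,\nu)$ in which $u$ is smooth, $|u|\le1$, and both measures are supported in the unit ball. We require that $T_\mu^\nu[u]$ push $\mu$ to $\nu$ and that $T_\nu^\mu[u]$ push $\nu$ to $\mu$. The instance is *exact* if $u$ solves (1) everywhere.

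A *query* either draws a sample from $\mu$ or $\nu$, or evaluates $u$ and all its derivatives at a chosen point. Queries may be adaptive, and computation between them is unrestricted. Let $Q^*(d,R,\eta)$ be the least number of queries used by a randomized test that

- accepts every exact instance with probability at least $2/3$, and
- rejects with probability at least $2/3$ whenever $\mathcal C(T_\mu^\nu[u])>R\,W_c(\mu,\nu)+\eta$.

### 5.1 Query Complexity

**Theorem 5.1 (Cost of a sampled certificate).** *There are absolute constants $c,C>0$ such that, for $d\ge3$, $R\ge2$ and $0<\eta\le c$,*
$$\frac19\,e^{cd/R}\;\le\;Q^*(d,R,\eta)\;\le\;\frac{Cd^2\log(R/\eta)}{\eta}\,e^{d/R}.$$

For fixed $\eta$, polynomially many queries thus certify the ratio $d/\log d$, and no ratio of smaller order. The lower bound also applies directly to the NCF loss.

**Corollary 5.2 (Instability in high dimension).** *For every $d\ge3$ and every collocation distribution $\varrho$, there is an instance with smooth densities for which both MMD terms vanish and*
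$$\mathcal L_{\rm HJ}(u)\le Ce^{-cd},\qquad\|T_\mu^\nu[u]-T^*\|_{L^2(\mu)}\ge c.$$
*Here $T^*$ is the OT map. The derivatives of $u$ of each fixed order are bounded in operator norm, independently of $d$.*

Both statements are proved in Appendix A.3. They are consistent with the stability theorem of Park et al. (2025), which concerns Gaussian data and allows its constant to depend on $d$.

### 5.2 A Loss Attaining the Bound

The loss tests (2) around the data at random scales. Fix $R>1$ and $\eta\in(0,1]$, and put
$$\rho_0=\tfrac12\sqrt\eta,\qquad\rho_1=\sqrt R,\qquad Z=1+d\log(\rho_1/\rho_0).$$
Let $V_d$ be the volume of the unit ball. Draw $X\sim\mu$ and $Y\sim\nu$, and independently draw $\xi$ from the probability density
$$\kappa(\xi)=\frac{\mathbf 1\{\|\xi\|\le\rho_1\}}{Z\,V_d\max\{\|\xi\|,\rho_0\}^d}.$$
Define three residuals:
$$\begin{aligned}
r_0&=\big[\tfrac12\|T(X)-X\|^2-u(T(X),1)+u(X,0)\big]_+,\\
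r_1&=\big[u(X+\xi,\tfrac12)-u(X,0)-\|\xi\|^2\big]_+,\\
r_2&=\big[u(Y,1)-u(Y+\xi,\tfrac12)-\|\xi\|^2\big]_+.
\end{aligned}$$
By (2), all three vanish on exact instances when $T=T_\mu^\nu[u]$.

**Theorem 5.3 (A posteriori bound).** *Let $\mu,\nu$ be supported in the unit ball of $\mathbb R^d$, $d\ge2$. For every bounded measurable $u$ and every $T$ with $T_\sharp\mu=\nu$,*
$$\mathcal C(T)\le R\,W_c(\mu,\nu)+\frac\eta2+\mathbb Er_0+M\,\mathbb E(r_1+r_2),\qquad M=2dZ\Big(1-\frac1R\Big)^{-(d+1)/2}.$$

The proof is in Appendix A.4. Like NCF, this loss uses one potential and requires neither an inner optimization nor an ODE solver.

## 6 Conclusion

Matching the marginals and passing an efficient optimality check cannot, in general, place a learned map within a constant factor of the optimal cost. This holds for all checks unless the polynomial hierarchy collapses, and unconditionally for sampled losses. For the latter, the optimal polynomial-cost ratio is of order $d/\log d$.

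These are worst-case statements. The hard distributions have exponentially many separated modes, and the constants are not optimized. The results do not explain performance on particular datasets and say nothing about log-concave sources. They show that a high-dimensional guarantee must restrict either the data or the class of maps. For checks that read the weights, ratios between $2^{(\log d)^{1-\varepsilon}}$ and $d/\log d$ remain open.

## A Proof

### A.1 Proof of Theorem 4.1

Fix $\varepsilon=1/100$. We use two published results.

**Fact 1** (Håstad, 2001). *A 3-CNF formula $\varphi$ can be converted in polynomial time into a system $\Lambda m=\beta$ of $J$ linear equations in $N$ unknowns over $\mathbb F_2$ with the following properties. If $\varphi$ is satisfiable, some assignment satisfies at least a fraction $1-\varepsilon/2$ of the equations. Otherwise, no assignment satisfies more than a fraction $(1+\varepsilon)/2$.*

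**Fact 2** (Guruswami & Sudan, 1999). *Given $p$ distinct points of $\mathbb F_q^2$, one can list all polynomials of degree at most $N$ whose graphs contain more than $\sqrt{Np}$ of them, in deterministic time polynomial in $p$, $N$ and $q$.*

Say that a $C^1$ function $f$ on a convex set has *type* $(a,H)$ if $\|\nabla f\|^2\le a$, $\|\nabla f\|_\infty\le a$, and $\nabla f$ is $H$-Lipschitz.

**Lemma A.1 (Encoding one bit).** *Let $C_0=4\varepsilon^{-3}$. From $\varphi$ one can construct in polynomial time:*

- *a rational $\ell>0$ and an integer $n\le15/\ell$;*
- *a circuit computing distinct words $c_{s,m}\in\{\pm1\}^n$, indexed by $s\in\{\pm1\}$ and $m\in\mathbb F_2^N$;*
- *networks computing a function $F:[-1,1]^n\to[-1,1]$ and its gradient.*

*They have the following properties.*

*(i) $F(c_{s,m})=s$, and $F$ has type $(4\ell,C_0\ell)$.*

*(ii) If $\varphi$ is unsatisfiable, $F$ has type $(\ell,C_0\ell)$.*

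*(iii) If $\varphi$ is satisfiable, there is $w\in\mathbb F_2^N$ such that, for all $s$ and $m$, the words $c_{s,m}$ and $c_{-s,m+w}$ differ in at most $2/(3\ell)$ coordinates.*

*Proof.* **Step 1. The words.** Let $q=2^r$ be the least power of two with $q\ge200\varepsilon^{-4}(N+J)$. Put $n_0=q^2$ and $\ell=6/(5n_0)$. Let $P_{s,m}\in\mathbb F_q[X]$ be the polynomial of degree at most $N$ whose coefficients are the $N+1$ bits of $(s,m)$.

Identify $\mathbb F_q$ with $\mathbb F_2^r$, and define the Reed–Solomon–Hadamard codeword
$$E_{s,m}(\alpha,\xi)=(-1)^{\langle P_{s,m}(\alpha),\xi\rangle},\qquad(\alpha,\xi)\in\mathbb F_q\times\mathbb F_2^r.$$
The normalized inner product of two such words is the fraction of points at which their polynomials agree. Distinct words $E,E'$ therefore satisfy
$$0\le\langle E,E'\rangle/n_0\le N/q\le\varepsilon^2/2.\tag{5}$$

Repeat every equation equally often so that their total number $n_1$ lies in $[10n_0,11n_0]$. This is possible because $J\le n_0$. Set
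$$h_{-1,m}=(-1)^{\Lambda m},\qquad h_{1,m}=(-1)^{\Lambda m+\beta},\qquad c_{s,m}=(E_{s,m},h_{s,m}).$$
Then $n=n_0+n_1\le12n_0\le15/\ell$. The words $h_{1,m}$ and $h_{-1,m'}$ agree exactly at the equations satisfied by $m+m'$.

If $\varphi$ is satisfiable, let $w$ be the assignment from Fact 1. By (5), the number of differing coordinates in (iii) is at most
$$\frac{n_0}2+\frac\varepsilon2n_1\le0.555\,n_0\le\frac2{3\ell}.$$

**Step 2. The function.** For $z=(z',z'')\in[-1,1]^{n_0}\times[-1,1]^{n_1}$, define affine scores
$$v_{s,m}(z)=\frac{\langle E_{s,m},z'\rangle}{n_0}+\frac{\langle h_{s,m},z''\rangle}{n_1}-1-\varepsilon.$$
They satisfy
$$v_{s,m}\le1-\varepsilon,\qquad\|\nabla v_{s,m}\|^2\le\frac{1.1}{n_0},\qquad\|\nabla v_{s,m}\|_\infty\le\frac1{n_0}.\tag{6}$$
Using the sparsemax smoothing of Martins & Astudillo (2016), put
$$\Psi_s(z)=\max_{\pi\ge0,\ \sum_m\pi_m\le1}\Big\{\sum_m\pi_mv_{s,m}(z)-\varepsilon\|\pi\|^2\Big\},\qquad F=\frac{\Psi_1-\Psi_{-1}}{1-2\varepsilon}.$$
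The maximizer $\pi(z)$ is the Euclidean projection of $(v_{s,m}(z))_m/(2\varepsilon)$ onto the constraint set. It vanishes on nonpositive scores. The function $\Psi_s$ is $C^1$, with
$$\nabla\Psi_s=\sum_m\pi_m\nabla v_{s,m}.\tag{7}$$

At $z=c_{s,m}$, one score equals $1-\varepsilon$, and all other scores of either sign are negative by (5). Hence $\Psi_s=1-2\varepsilon$ and $\Psi_{-s}=0$, so $F(c_{s,m})=s$.

For distinct words, (5) gives $\|E+E'\|_1\le(1+\varepsilon)n_0$. The sum of two distinct scores is therefore below $1$ on the cube, so all scores but the largest are below $\frac12$. It follows that
$$0\le\Psi_s\le\max_{0\le a\le1}\Big\{a(1-\varepsilon)+\frac{1-a}2-\varepsilon a^2\Big\}=1-2\varepsilon.$$
Thus $|F|\le1$.

**Step 3. Derivative bounds.** A positive score forces
$$\langle E_{s,m},z'\rangle>\varepsilon n_0.\tag{8}$$
Suppose $p\ge1$ words satisfy (8). Summing and applying Cauchy–Schwarz with (5) gives $p^2\varepsilon^2\le p+p^2\varepsilon^2/2$. Hence $p\le2/\varepsilon^2$.

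Given two points of the cube, restrict the maximization to the indices whose score is positive at either point. There are at most $4/\varepsilon^2$ of them, and neither maximizer changes. Projections are nonexpansive, so (6) and (7) show that $\nabla\Psi_s$ has Lipschitz constant at most
$$\frac4{\varepsilon^2}\cdot\frac{1.1}{n_0}\cdot\frac1{2\varepsilon}.$$
Consequently $\nabla F$ is $C_0\ell$-Lipschitz.

By (6) and (7), each vector $\nabla\Psi_s/(1-2\varepsilon)$ has squared Euclidean norm at most $\ell$ and maximum norm at most $\ell$. Adding the two vectors proves (i).

If $\varphi$ is unsatisfiable, then $\|h_{1,m}+h_{-1,m'}\|_1\le(1+\varepsilon)n_1$ for all $m,m'$. Throughout the cube,
$$v_{1,m}+v_{-1,m'}\le(1+\varepsilon)+(1+\varepsilon)-2-2\varepsilon=0.$$
At every point, one of the two signs has no positive score, and its $\Psi_s$ has zero gradient there. This proves (ii).

**Step 4. Finding the positive scores.** We follow the decoding argument of Sudan et al. (2001). Define
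$$\hat z(\alpha,b)=\frac1q\sum_\xi z'(\alpha,\xi)(-1)^{\langle b,\xi\rangle}.$$
Parseval's identity gives $\sum_b\hat z(\alpha,b)^2\le1$. For any $\tau\in[\varepsilon/4,\varepsilon/2]$, the set $A_\tau=\{\hat z\ge\tau\}$ thus has at most $16q/\varepsilon^2$ points.

Condition (8) says that the average of $\hat z(\alpha,P_{s,m}(\alpha))$ over $\alpha$ exceeds $\varepsilon$. Since $\hat z\le1$, the graph of $P_{s,m}$ then contains more than $\varepsilon q/2$ points of $A_\tau$. Our choice of $q$ gives $\varepsilon q/2>\sqrt{16Nq}/\varepsilon$.

By Fact 2, a Boolean circuit of polynomial size maps the indicator of $A_\tau$ to a list of distinct words $c_{s,m}$ that includes all those with positive score. For each sign, pad the list to a fixed length with zero vectors, whose scores are negative.

**Step 5. Exact networks.** Our networks compute maxima, sorting and products exactly, and they simulate Boolean circuits on Boolean inputs. Given the list for sign $s$, compute its scores and sort them as $v_{(1)}\ge v_{(2)}\ge\cdots$. The optimality conditions for $\pi$ give
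$$\lambda=\max\Big\{0,\ \max_j\frac{v_{(1)}+\dots+v_{(j)}-2\varepsilon}j\Big\},\qquad\pi_m=\frac{(v_{s,m}-\lambda)_+}{2\varepsilon},\qquad\Psi_s=\lambda+\varepsilon\|\pi\|^2.$$
Together with (7), these formulas are network computations.

It remains to implement the discontinuous indicator of $A_\tau$. We use a median, as in Lu et al. (2021). Divide $[\varepsilon/4,\varepsilon/2]$ into $2n_0+1$ equal intervals. For each interval, let $\tau$ be its right endpoint, and replace the indicator by the ramp that rises from $0$ to $1$ across the interval.

This copy of the computation is exact unless some coefficient $\hat z(\alpha,b)$ lies in the interior of its interval. There are only $n_0$ coefficients, so at least $n_0+1$ copies are exact. The coordinatewise median of their outputs equals $(F,\nabla F)$ everywhere on the cube. ∎

**Lemma A.2 (Composition).** *If $f$ has type $(a,H)$ and $F$ has type $(b,H')$, then $z\mapsto f(F(z_1),\dots,F(z_p))$ has type $(ab,\ bH+aH')$.*

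*Proof.* Write $\Phi(z)=(F(z_i))_i$. The $i$-th block of the gradient is $\partial_if(\Phi(z))\nabla F(z_i)$, which gives both gradient bounds.

The map $\Phi$ is $\sqrt b$-Lipschitz. Changing the first factors therefore changes the gradient by at most $\sqrt b\,H\sqrt b\,\|z-\tilde z\|$. Changing the second factors contributes at most $aH'\|z-\tilde z\|$, because $\|\nabla f\|_\infty\le a$. ∎

*Proof of Theorem 4.1.* Put $C_1=5C_0$, and choose $k=O(\log R)$ such that
$$256\,C_1k\,(2/3)^k\le1/R.\tag{9}$$

**Step 1. Recursive encoding.** Consider the complete $n$-ary tree of depth $k$. Choose a uniform root sign $s$ and independent uniform messages in $\mathbb F_2^N$ at all internal nodes. A node with sign $s'$ and message $m$ assigns the signs $c_{s',m}$ to its children.

Let $z\in\{\pm1\}^{n^k}$ be the word at the leaves. The words $c_{s',m}$ are distinct, so $z$ determines every sign and message. Hence $z$ is uniform on a finite set $\mathcal Z$. Denote its root sign by $s(z)$.

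Let $f_k$ apply $F$ at every internal node, from the leaves to the root. Then $f_k(z)=s(z)$ on $\mathcal Z$. If $\varphi$ is unsatisfiable, Lemma A.2 shows inductively that $f_k$ has type $(\ell^k,C_0k\ell^k)$.

To extend $f_k$ beyond the cube, let $\sigma(t)=2t-t|t|$ on $[-1,1]$ and $\sigma(t)=\operatorname{sign}t$ elsewhere. This function has type $(4,2)$. Define $f=f_k\circ\sigma$, with $\sigma$ applied coordinatewise. Since $\sigma'(\pm1)=0$,
$$|f|\le1,\qquad f(z)=s(z),\qquad\nabla f(z)=0\quad(z\in\mathcal Z).\tag{10}$$
Put $H=C_1k\ell^k$. By Lemma A.2, $f$ has type $(H,H)$ if $\varphi$ is unsatisfiable. Replacing $\ell$ by $4\ell$ shows that it always has type $(4^kH,4^kH)$.

**Step 2. The transport problem.** Choose a power of two $L$ with $16H\le L^2\le64H$. Let $\zeta$ be the odd function with
$$\zeta'(y)=\min\{1,(5-|y|)_+/4\}.$$
Then $|\zeta|\le3$, $|\zeta'|\le1$, and $|\zeta''|\le\frac14$ almost everywhere. In dimension $d=n^k+1$, define
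$$g(x,y)=f(x/L)\,\zeta(y).$$
Let $\mu$ be uniform on the points $(Lz,-s(z)/2)$, and let $\nu$ be uniform on the points $(Lz,s(z)/2)$, for $z\in\mathcal Z$.

By (10), $\nabla g=(0,s(z))$ at each source point. Thus $T_\sharp\mu=\nu$, every source point moves by $1$, and $\mathcal C(T)=\frac12$. The squared radius of the supports is at most
$$L^2n^k+1\le64C_1k\,15^k+1=R^{O(1)}.$$

The functions $\sigma$ and $\zeta$ are piecewise quadratic and $C^1$, so they and their derivatives are networks. By the chain rule, $g$ and $\nabla g$ have networks of size $|\varphi|^{O(k)}$. These networks and the samplers can be written down within the same time bound.

**Step 3. The unsatisfiable case.** Almost everywhere, the block-diagonal part of $\nabla^2g$ has operator norm at most $\max\{3H/L^2,\frac14\}=\frac14$. The off-diagonal part has norm at most $\sqrt H/L\le\frac14$. Hence $\nabla g$ is $\frac12$-Lipschitz.

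For arbitrary $\varphi$, the same calculation gives the Lipschitz bound $4^k/2=R^{O(1)}$.

**Step 4. The satisfiable case.** Let $w$ be as in Lemma A.1(iii). Define $\iota:\mathcal Z\to\mathcal Z$ as follows. Flip the root sign and proceed down the tree. At each internal node whose sign has changed, replace its message $m$ by $m+w$. Leave all other messages unchanged.

Applying this rule twice flips the same nodes and restores every message. So $\iota$ is an involution with $s(\iota z)=-s(z)$.

A flipped node has at most $2/(3\ell)$ flipped children, and an unflipped node has none. By (9),
$$\delta_z^2:=L^2\|z-\iota z\|^2\le4L^2\Big(\frac2{3\ell}\Big)^k\le\frac1R.$$
The map $(Lz,-s(z)/2)\mapsto(L\iota z,-s(z)/2)$ pushes $\mu$ to $\nu$. Therefore
$$W_c(\mu,\nu)\le\frac1{2R}=\frac{\mathcal C(T)}R.$$

Finally, let $p,p'$ be the source points indexed by $z$ and $\iota z$. Then
$$\langle T(p)-T(p'),p-p'\rangle=\delta_z^2-1,\qquad\|p-p'\|=\sqrt{1+\delta_z^2}.$$
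If $S$ is monotone, Cauchy–Schwarz gives
$$\|S(p)-T(p)\|+\|S(p')-T(p')\|\ge\frac{1-\delta_z^2}{\sqrt{1+\delta_z^2}}\ge1-\frac2R.$$
The lower bound $1-2/R$ survives truncating both summands at $1$. Averaging over the pairs proves (4). ∎

### A.2 Proof of Corollary 4.2

The inclusion $\mathsf{coNP}\subseteq\mathsf{MA}$ collapses the polynomial hierarchy, because $\mathsf{MA}\subseteq\mathsf{AM}$ (Boppana et al., 1987). It suffices to derive this inclusion from either kind of check.

For (a), apply Theorem 4.1 to $\varphi$ and run the check. The constructed measures are distinct, so $W_c(\mu,\nu)>0$. If $\varphi$ is unsatisfiable, some $\omega$ is accepted with probability at least $2/3$. If it is satisfiable, every $\omega$ is accepted with probability at most $1/3$. This is an $\mathsf{MA}$ protocol for unsatisfiability.

For (b), apply Theorem 4.1 with $R=20$, so that $\Delta=1$. The verifier repeats the check a constant number of times and takes the majority. It also estimates
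$$D(\omega)=\int\min\{\|T_\omega-T\|,1\}\,d\mu$$
to within $0.01$ from a constant number of samples. It accepts if the majority accepts and the estimate is below $0.225$.

If $\varphi$ is unsatisfiable, some $\omega$ passes the check and has $D(\omega)\le0.2$. If $\varphi$ is satisfiable, every $\omega$ accepted with probability above $1/3$ has $D(\omega)\ge0.45-0.2=0.25$, by (4) and the triangle inequality. This is again an $\mathsf{MA}$ protocol for unsatisfiability. ∎

### A.3 Proof of Theorem 5.1 and Corollary 5.2

We first prove the lower bound. We work in the ball of radius $17$ and rescale at the end.

**Step 1. An exact template.** Fix a smooth function $\chi(x_1,\|x\|^2)$ that equals $1$ when $x_1\ge\frac34$ and $\|x\|\le\frac32$, and vanishes when $x_1\le\frac12$ or $\|x\|\ge2$. Put $g_0=\epsilon x_2\chi$. Here $\epsilon\le\frac1{10}$ is an absolute constant, chosen so that $\|\nabla^2g_0\|\le\frac12$ in every dimension.

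Let $U$ be the smooth solution (3) with initial value $g_0$. It has three properties:

- It vanishes when $x_1\le\frac12$ or $\|x\|\ge2$, since the characteristic flow fixes those points.
- It is invariant under orthogonal maps that fix $e_1$ and $e_2$.
- Its characteristics starting in $B(e_1,\frac14)$ have velocity $\epsilon e_2$.

By the inverse function theorem, its derivatives of each order have dimension-independent bounds in operator norm.

**Step 2. A spurious template.** Put $\theta=\epsilon/(2\sqrt R)$ and $\delta=\frac16\sin\theta$. Define an orthogonal involution $P$ by
$$Pe_1=\cos\theta\,e_1+\sin\theta\,e_3,\qquad Pe_2=-e_2,\qquad Pe_3=\sin\theta\,e_1-\cos\theta\,e_3,$$
fixing the other basis vectors. Let $\psi(x)=\psi_0(x_3/\delta)$, where the smooth cutoff $\psi_0$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Set
$$V(x,t)=\psi(x)U(x,t)+\psi(Px)U(Px,t).$$
Then $V(Px,t)=V(x,t)$. We claim that
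$$V(x,t)=U(x,t)\qquad\text{whenever }|x_3|<\delta.\tag{11}$$
Write $x'=Px$, so that $x_3=\sin\theta\,x_1'-\cos\theta\,x_3'$. If $|x_3|<\delta$ and $\psi(x')\ne0$, then $|x_1'|\le3\delta/\sin\theta=\frac12$. Hence $U(x',t)=0$, which proves (11).

Take a smooth radial probability density supported in $B(0,\delta/2)$. Let $\mu_0$ and $\nu_0$ be its translates to $e_1-\frac\epsilon2e_2$ and $e_1+\frac\epsilon2e_2$. The maps of $U$ transport $\mu_0$ to $\nu_0$ and back. By (11) and symmetry, the maps of $V$ do the same for
$$\mu_1=\tfrac12(\mu_0+P_\sharp\mu_0),\qquad\nu_1=\tfrac12(\nu_0+P_\sharp\nu_0),$$
at cost $\epsilon^2/2$.

On the other hand, $P_\sharp\nu_0$ is the translate of $\mu_0$ by $Pe_1-e_1$, and $\nu_0$ is the opposite translate of $P_\sharp\mu_0$. Since $\|Pe_1-e_1\|\le\theta$,
$$W_c(\mu_1,\nu_1)\le\frac{\theta^2}2=\frac{\epsilon^2}{8R}.\tag{12}$$

**Step 3. Random instances.** A maximal $5$-separated subset $\{a_i\}$ of $B(0,15)$ has at least $3^d$ points, by comparison of volumes. Choose independent Haar-distributed orthogonal matrices $O_i$. Place a copy of a template around each $a_i$ using $x\mapsto a_i+O_ix$. Add the potentials, whose supports are disjoint, and average the measures.

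The template $(U,\mu_0,\nu_0)$ gives a random exact instance. The template $(V,\mu_1,\nu_1)$ gives a random *spurious* instance. By (12), every spurious instance satisfies
$$\mathcal C(T)-R\,W_c(\mu,\nu)\ge\tfrac38\epsilon^2.\tag{13}$$

**Step 4. Comparing transcripts.** Consider an algorithm making at most $Q$ queries. For each $j\le Q$, draw in advance a uniform index $i_j$, a fair bit $b_j$, and a radial noise $\xi_j$. In the spurious experiment, the $j$-th sample is
$$a_{i_j}+O_{i_j}P^{b_j}\big(e_1\mp\tfrac\epsilon2e_2\big)+\xi_j,$$
with the sign determined by the requested marginal. In the exact experiment it is the same expression with $b_j=0$.

The indices are distinct except with probability at most $Q^23^{-d}$. Condition on distinct indices and on the bits. Replacing $O_{i_j}$ by $O_{i_j}P^{b_j}$ changes neither the law of the matrices nor the spurious potential. We may therefore take all $b_j=0$ and run both experiments with the same randomness.

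The exact transcript depends on $O_i$ only through $O_ie_1$ and $O_ie_2$. Given these vectors and the remaining randomness, its evaluation points are fixed. Each $O_ie_3$ is then uniform on a unit sphere in a space of dimension $d-2$. For an evaluation point $x$ with $\|x-a_i\|\le2$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives
$$\mathbb P\big(|\langle x-a_i,O_ie_3\rangle|\ge\delta\big)\le2e^{-(d-2)\delta^2/8}.$$

If none of these events occurs, (11) shows inductively that both experiments return identical answers, including all derivatives. Outside the balls, both potentials vanish. The total variation distance between the transcripts is therefore at most
$$\min\{1,Q^23^{-d}\}+2Qe^{-(d-2)\delta^2/8}\le3Qe^{-cd/R},\tag{14}$$
since $\delta^2$ is at least an absolute constant times $1/R$.

**Step 5. Conclusion.** Replace $u(x,t)$ by $17^{-2}u(17x,t)$ and rescale the measures accordingly. This preserves (1) and gives the normalization of Section 5. By (13), a valid test must reject every spurious instance once $\eta$ is below an absolute constant. Its acceptance probabilities in the two experiments then differ by at least $\frac13$. Now (14) gives $Q\ge\frac19e^{cd/R}$.

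For the upper bound, draw independent copies of $(r_0,r_1,r_2)$ and accept if all vanish. Exact instances are always accepted. If $\mathcal C(T)>R\,W_c+\eta$, Theorem 5.3 gives
$$\mathbb E(r_0+r_1+r_2)>\frac\eta{2M}.$$
The sum is at most $8$, so it is positive with probability at least $\eta/(16M)$. Thus $O(M/\eta)$ queries suffice. For $R\ge2$ we have $M\le2dZe^{(d+1)/R}$, which completes the proof of Theorem 5.1.

For Corollary 5.2, take $R=2$. The NCF residual at a random collocation point requires two queries and vanishes on exact instances. On spurious instances it is bounded by an absolute constant, and the derivatives of $u$ have dimension-independent bounds. By (14), the average of $\mathcal L_{\rm HJ}$ over spurious instances is at most $Ce^{-cd}$. Some instance attains this bound, and its marginals match exactly. Finally, (12) gives
$$\|T-T^*\|_{L^2(\mu)}\ge\|T-\mathrm{Id}\|_{L^2(\mu)}-\|T^*-\mathrm{Id}\|_{L^2(\mu)}\ge\frac{\epsilon-\theta}{17}\ge\frac\epsilon{34}.\qquad∎$$

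### A.4 Proof of Theorem 5.3

Fix $x,y$ in the unit ball, and put
$$\rho=\max\{\rho_0,\tfrac12\sqrt R\,\|x-y\|\}\in[\rho_0,\rho_1],\qquad A=B(x,\rho)\cap B(y,\rho).$$

**Step 1. Volume of the overlap.** The convex set $A$ contains a double cone. Its base lies in the hyperplane bisecting $x$ and $y$, and has radius $\rho\sqrt{1-1/R}$. Each half has height $\rho(1-R^{-1/2})$. Since $V_d\le2V_{d-1}$ and $1-R^{-1/2}\ge\frac12(1-1/R)$,
$$|A|\ge\frac{V_d\rho^d}{2d}\Big(1-\frac1R\Big)^{(d+1)/2}.$$
Also, $\kappa(\xi)\ge(ZV_d\rho^d)^{-1}$ whenever $\|\xi\|\le\rho$. Hence, for $z\in A$,
$$\frac1{|A|}\le M\min\{\kappa(z-x),\kappa(z-y)\}.\tag{15}$$

**Step 2. Comparison through an intermediate point.** Regard $r_1$ and $r_2$ as functions of the data point and the displacement. For every $z\in A$,
$$u(y,1)-u(x,0)\le\|z-x\|^2+\|z-y\|^2+r_1(x,z-x)+r_2(y,z-y).$$
The two squared distances sum to at most $2\rho^2\le\frac R2\|x-y\|^2+\frac\eta2$. Averaging over $A$ and applying (15) yields
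$$u(y,1)-u(x,0)\le\frac R2\|x-y\|^2+\frac\eta2+M\,\mathbb E_\xi\big[r_1(x,\xi)+r_2(y,\xi)\big].$$

**Step 3. Integration.** Integrate this inequality against an optimal coupling of $\mu$ and $\nu$:
$$\int u(\cdot,1)\,d\nu-\int u(\cdot,0)\,d\mu\le R\,W_c(\mu,\nu)+\frac\eta2+M\,\mathbb E(r_1+r_2).$$
Since $T_\sharp\mu=\nu$, the definition of $r_0$ shows that the left side is at least $\mathcal C(T)-\mathbb Er_0$. ∎
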